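\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\HW}{\mathrm{H}_W}
\newcommand{\Hp}{\mathrm{H}_{\mathbf{P}}(\mathbb{R}^d)}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Interpolation in All Sobolev Spaces with a Single Kernel\\ via Generalized Sobolev Spaces of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether one fixed kernel can interpolate scattered data at the optimal rate for every order of smoothness. For kernels with an isotropic, regularly decaying Fourier transform we determine the stability constant on every quasi-uniform set in a bounded Lipschitz domain, up to constants in the exponent. As a consequence, the interpolants converge for all $C^\infty$ functions if and only if the decay is at most log-normal. They attain the optimal exponent in all Sobolev spaces at once if and only if the decay is faster than every power and slower than every log-normal function. Generalized Sobolev spaces built from countably many differential operators supply such kernels, and the factor by which they miss the optimal rate can be made to grow arbitrarily slowly. Finally we prove that no positive definite kernel at all, translation invariant or not, can dispense with this factor in the uniform norm.
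\end{abstract}

\section{Introduction}

Kernel interpolation is a standard tool in scattered data approximation, spatial statistics and machine learning (see \cite{Wen05}). Its user has to pick a kernel, usually without knowing how smooth the sampled function $f$ is. This choice is one of the two problems that motivate the Green function approach of Ye \cite{Ye11} and Fasshauer and Ye \cite{FasYe11}. There a kernel is described by a vector $\mathbf P$ of differential operators and the generalized Sobolev space $\Hp$ it induces. Finite vectors give the Sobolev splines (Mat\'ern functions), and one particular infinite vector gives the Gaussian. The many spaces between these two examples suggest two questions. \emph{Can a single kernel, with no parameter to tune, be right for every order of smoothness?} And \emph{how smooth may a kernel be before it fails on smooth functions?}

For a kernel that reproduces a Sobolev space of finite order, interpolation on quasi-uniform sites is stable \cite{DeMSch10} and also converges at the optimal rate for rougher functions \cite{NWW06}. For smoother functions the rate can at most double, and then it saturates \cite{SchWen02,KSW25,Wenz26}. Gaussians and inverse multiquadrics converge exponentially on their own, very small, spaces \cite{MadNel92,RieZwi10}. On infinite grids the Gaussian even attains Sobolev rates of all orders \cite{HMNW12}, but on an interval analytic kernels suffer from a Runge phenomenon \cite{Pla11,PTK11}. Recently Karvonen and Oates \cite{KarOat26} argued against the Gaussian, and named inverse multiquadrics and Gevrey kernels as options for infinitely differentiable data. As far as we know, no fixed kernel has been shown to converge faster than every power of the fill distance $h$ for all $C^\infty$ data on scattered sites in a bounded domain.

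In this paper we answer both questions, the second for isotropic kernels. Suppose that the Fourier transform of the kernel is comparable to $W(|\xi|)^{-2}$, where $\log W(r)$ is a nondecreasing convex function of $\log r$, and let $m(r)$ be the slope of this function. Theorem~\ref{t:main} shows that on \emph{every} quasi-uniform set the stability constant is exponential in the value of $m$ at a frequency of order $1/h$. This leads to the following classification (Theorem~\ref{t:class}).

\begin{center}
\begin{tabular}{ll}
\hline
Growth of $\log W(r)$ & Behavior of the interpolants\\
\hline
$O(\log r)$ & stable, but of finite order\\
$\gg\log r$ and $\ll\log^2r$ & optimal up to $h^{-o(1)}$ in every Sobolev space\\
$\asymp\log^2 r$ & a bounded power of $h$ is lost in every Sobolev space\\
$\gg\log^2r$ & divergent for some $C^\infty$ function\\
\hline
\end{tabular}
\end{center}

Mat\'ern and Wendland kernels belong to the first row. Gaussians, inverse multiquadrics and all Gevrey kernels belong to the last, so divergence begins far below analyticity. The second row contains, for instance, the following average of Gaussians over the shape parameter:
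\[
\Phi(x)=\int_{\RR}e^{-|t|^{3/2}}\exp\big(-e^{2t}|x|^2\big)\,dt .
\]
Theorem~\ref{t:slow} constructs infinite vectors $\mathbf P$ for which the loss $h^{-o(1)}$ grows as slowly as we please. Theorem~\ref{t:none} shows that this is best possible among \emph{all} kernels: for every positive definite kernel, the orders at which it attains the optimal uniform rate form a bounded set. That theorem assumes no translation invariance, smoothness or even continuity.

These results concern the interpolant itself. They therefore differ from the uncertainty relation of \cite{Sch95}, which concerns the kernel matrix and depends on the basis. Our upper bounds combine the band-limited interpolation technique of \cite{NarWar04,NWW06} with a lemma of Madych and Nelson \cite{MadNel92}, keeping track of the order as in \cite{RieZwi10}. The lower bound follows the scheme of Platte, Trefethen and Kuijlaars \cite{PTK11}. In place of the univariate inequality of Coppersmith and Rivlin \cite{CopRiv92} that they use, we give a construction for scattered sites on the intermediate scale $mh$. Theorem~\ref{t:none} needs a different argument, in which the sites are refined at random.

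\section{Background}\label{s:background}

Throughout, $\Omega\subset\Rd$ is the closure of a bounded connected Lipschitz domain, $B(x,r)$ is a closed ball, and $\norm{\cdot}_\infty$ is the supremum over $\Omega$. By the interior cone condition there are $\kappa\in(0,1]$ and $r_0>0$ such that
\begin{equation}\label{cone}
\Omega\cap B(x,r)\text{ contains a cube of side }\kappa r\qquad(x\in\Omega,\ 0<r\le r_0).
\end{equation}
We write $\Hil^\tau$ for the real Sobolev space on $\Rd$ with norm $\|(1+|\xi|^2)^{\tau/2}\hat f\|_{L_2}$, where the Fourier transform is unitary. We fix $\beta\in C^\infty(\Rd)$, supported in the open unit ball, with $0\le\beta\le1=\beta(0)$.

A \emph{kernel} is a symmetric function $K:\Omega\times\Omega\to\RR$ whose matrix $K_X=(K(z,z'))_{z,z'\in X}$ is positive definite for every finite $X\subset\Omega$. The interpolant of $f$ on $X$ is
\[
s_{f,X}=\sum_{z\in X}f(z)\,u^X_z ,
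\]
where the Lagrange function $u_z^X\in\operatorname{span}\{K(\cdot,z'):z'\in X\}$ equals $1$ at $z$ and $0$ on the rest of $X$. For $\tau>d/2$ the \emph{stability constant} and the \emph{worst-case error} are
\[
\Lambda_X:=\sup_{x\in\Omega}\Big(\sum_{z\in X}u_z^X(x)^2\Big)^{1/2},\qquad
E_\tau(X):=\sup_{\norm f_{\Hil^\tau}\le1}\norm{f-s_{f,X}}_\infty .
\]
We have $\Lambda_X\ge1$, and the usual Lebesgue constant lies between $\Lambda_X$ and $(\#X)^{1/2}\Lambda_X$.

Let $h=\max_{x\in\Omega}\operatorname{dist}(x,X)$ be the fill distance, and let $q$ be half the least distance between two sites. Since $\Omega$ is connected, $q\le h$. We call $X$ \emph{$\rho$-uniform} if $h\le\rho q$. A sequence of sets is \emph{quasi-uniform} if $h\to0$ and all its members are $\rho$-uniform for one $\rho$.

We use two elementary facts. First, for small $t$, a maximal subset of $\Omega$ with mutual distances at least $t$ has $t/2\le q\le h\le t$. We fix a nested sequence $X_0\subset X_1\subset\cdots$ of such sets with $t=2^{-i}$. Second, if $4h<\diam\Omega$, deleting one site $z$ increases the fill distance to at most $4h$. Indeed, some point of $\Omega$ has distance $2h$ from $z$, so another site lies within $3h$ of $z$.

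\begin{definition}
A kernel is called
\begin{itemize}
\item \emph{stable} if $\Lambda_X=O(1)$,
\item \emph{optimal for $\Hil^\tau$} if $E_\tau(X)=O(h^{\tau-d/2})$,
\item \emph{adaptive} if $E_\tau(X)=O(h^{\tau-d/2-\varepsilon})$ for all $\tau>d/2$ and all $\varepsilon>0$,
\item \emph{convergent} if $\norm{f-s_{f,X}}_\infty\to0$ for all $f\in C^\infty(\Rd)$,
\end{itemize}
in each case along every quasi-uniform sequence.
\end{definition}

\begin{lemma}\label{l:bump}
Let $K$ be any kernel.
\begin{enumerate}
\item[(i)] If $X$ is $\rho$-uniform and $h\le1$, then $E_\tau(X)\ge c\,\Lambda_Xh^{\tau-d/2}$ with $c=c(d,\tau,\rho)>0$.
\item[(ii)] Suppose that along some quasi-uniform sequence $\Lambda_X$ is finite but is not $O(h^{-\alpha})$ for any $\alpha$. Then $\norm{s_{f,X}}_\infty$ is unbounded along this sequence for some $f\in C^\infty(\Rd)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x\in\Omega$ at distance $h$ from $X$. The function $\beta((\cdot-x)/h)$ vanishes on $X$ and has $\Hil^\tau$-norm at most $Ch^{d/2-\tau}$. Hence $E_\tau(X)\ge ch^{\tau-d/2}$. This applies to any method that uses only $f|_X$, which explains the word ``optimal''.

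Next let $f=\sum_zb_z\beta((\cdot-z)/q)$ with $\sum_z b_z^2=1$. The supports are disjoint, so $|f|\le1$ and $\norm f_{\Hil^\tau}\le Cq^{d/2-\tau}$ for integer $\tau\geq0$. H\"older's inequality extends this to all $\tau\ge0$. The supremum of $\norm{s_{f,X}}_\infty$ over these $f$ is $\Lambda_X$. Thus also $E_\tau(X)\ge c(\Lambda_X-1)h^{\tau-d/2}$.

(ii) By (i), $E_\tau(X)$ is unbounded for every $\tau$. So the continuous maps $f\mapsto f-s_{f,X}$ are not equicontinuous on the Fr\'echet space $\bigcap_\tau\Hil^\tau$, which is dense in each $\Hil^\tau$. Apply the Banach--Steinhaus theorem.
\end{proof}

\section{Kernels, Weights and Reproducing-Kernel Hilbert Spaces}\label{s:tools}

The tools in this section are known or are variants of known facts. We give them in the form needed later. Recall from \cite{Wen05} that a kernel has a reproducing-kernel Hilbert space $\mathcal N_K(\Omega)$, with norm $\norm\cdot_K$. On it $f\mapsto s_{f,X}$ is an orthogonal projection, and $s_{f,X}$ has the least norm among all interpolants.

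\subsection{Inverse Kernel Matrices}

Put $A^X:=K_X^{-1}$, so that $A^X_{zz}=\|u_z^X\|_K^2$.

\begin{lemma}\label{l:matrix}
Let $K$ be any kernel.
\begin{enumerate}
\item[(i)] Let $y\notin Z$, $Z'=Z\cup\{y\}$ and $a=A^{Z'}_{yy}$. Put $v_y=1$ and $v_z=-u_z^Z(y)$ for $z\in Z$. If $A^Z$ is extended by a zero row and column, then
\begin{equation}\label{update}
A^{Z'}=A^Z+a\,vv^T .
\end{equation}
In particular, row $y$ of $A^{Z'}$ is $av^T$.
\item[(ii)] For every $x_*\in X$,
\begin{equation}\label{saturation}
\max_{z\in X}\big|1-s_{1,X\setminus\{z\}}(z)\big|\ge\frac1{K(x_*,x_*)\tr A^X}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the block inversion formula, because $(u^Z_z(y))_z=K_Z^{-1}(K(z,y))_z$. By (i), row $z$ of $A^X$ has the sum $A^X_{zz}(1-s_{1,X\setminus\{z\}}(z))$. The sum of all entries of $A^X$ is $\norm{s_{1,X}}_K^2$. This is at least $1/K(x_*,x_*)$, since $s_{1,X}(x_*)=1$.
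\end{proof}

\subsection{Isotropic Reproducing-Kernel Hilbert Spaces}

\begin{definition}
A \emph{weight} is a continuous nondecreasing function $W:(0,\infty)\to(0,\infty)$ with $\int_{\Rd}W(|\xi|)^{-2}d\xi<\infty$. The space $\HW$ consists of the real continuous functions $f$ with $\hat f\in L_1(\Rd)$ and
\[
\norm f_W^2:=\int_{\Rd}|\hat f(\xi)|^2\,W(|\xi|)^2\,d\xi<\infty .
\]
A kernel is \emph{of type $W$} if $\mathcal N_K(\Omega)$ is the space of restrictions of $\HW$ to $\Omega$, with a norm equivalent to the quotient norm.
\end{definition}

Thus $K(x,y)=\Phi(x-y)$ is of type $W$ whenever $\hat\Phi\asymp W(|\cdot|)^{-2}$. A kernel of type $W$ need not be translation invariant. Integrating over $B(0,r)$ shows that every weight satisfies
\begin{equation}\label{Wlow}
W(r)\ge c\,r^{d/2}\qquad(r>0).
\end{equation}

\begin{definition}
A weight \emph{has order $m$ at $R$} if
\begin{equation}\label{order}
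W(r)\ge W(R)\,(r/R)^m\qquad\text{for all }r>0 .
\end{equation}
It is \emph{regular} if $t\mapsto\log W(e^t)$ is convex. In that case $m(r)$ denotes the right derivative of this function at $t=\log r$.
\end{definition}

A regular weight has order $m(R)$ at every $R$. The function $m$ is nonnegative and nondecreasing. Its limit $m(\infty)$ exceeds $d/2$, because $W^{-2}$ is integrable. For $r>1$ convexity gives
\begin{equation}\label{slope}
\log\frac{W(r)}{W(1)}\le m(r)\log r\le\log\frac{W(r^2)}{W(1)} .
\end{equation}

The isotropic generalized Sobolev spaces of \cite{Ye11} are of this kind. Let $\mathbf Q_{2k}=\Delta^k$ and $\mathbf Q_{2k+1}=\Delta^k\nabla$, and put
\begin{equation}\label{P}
\mathbf P=(a_0\mathbf Q_0^T,a_1\mathbf Q_1^T,\dots)^T,\qquad W(r)^2=\sum_{n\ge0}a_n^2r^{2n}.
\end{equation}
Here $a_n\ge0$, $a_n^{1/n}\to0$, $a_0>0$, and $a_n>0$ for some $n>d/2$. The space $\Hp$ has the squared norm $\sum_na_n^2\norm{\mathbf Q_nf}_{L_2}^2$, so it equals $\HW$ by Plancherel's theorem. The weight $W$ is regular by H\"older's inequality.

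\subsection{Polynomials and Band-Limited Functions}

Let $\Pi_n$ be the polynomials of total degree at most $n$. If $Q$ is a cube with side $a$ and center $z$, then Chebyshev's inequality on the line through $z$ and $x$ gives
\begin{equation}\label{growth}
|p(x)|\le(1+4|x-z|/a)^n\max_Q|p|\qquad(p\in\Pi_n,\ x\in\Rd).
\end{equation}

\begin{lemma}[{\cite{MadNel92}; see also \cite[Section~11.4]{Wen05}}]\label{l:MN}
There is an integer $\gamma=\gamma(d)$ with the following property. If a cube $Q$ is divided into $(\gamma n)^d$ equal cubes and $Y\subset Q$ meets the interior of each of them, then $\max_Q|p|\le e^{2d\gamma n}\sup_Y|p|$ for all $p\in\Pi_{n-1}$.
\end{lemma}

\begin{lemma}\label{l:repro}
There are $c_1\le1\le C_1$, depending only on $\Omega$, with the following property. If $nh\le c_1$ and $x\in\Omega$, then some measure $\lambda=\delta_x-\sum_{z\in X}b_z\delta_z$ annihilates $\Pi_{n-1}$, is supported in $B(x,C_1nh)$, and has total variation at most $C_1^n$.
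\end{lemma}

\begin{proof}
Apply \eqref{cone} with $r=3\gamma nh/\kappa$, and divide the resulting cube $Q$ into $(\gamma n)^d$ cubes of side $3h$. Each has a site in its interior. Lemma~\ref{l:MN} and \eqref{growth} give $|p(x)|\le C^n\max_{X\cap Q}|p|$ on $\Pi_{n-1}$. The Hahn--Banach theorem provides the $b_z$.
\end{proof}

For continuous $g$ let $[g]_h^2:=\sum_{k\in\mathbb Z^d}\sup\{|g(x)|^2:x\in h(k+[0,1]^d)\}$. For $\sigma>d/2$ we have the following form of the Sobolev inequality:
\begin{equation}\label{amalgam}
h^{d/2}[g]_h\le C_\sigma\big\|(1+h|\xi|)^\sigma\hat g\big\|_{L_2}.
\end{equation}
To see this, scale to $h=1$ and write $g$ as the convolution of an $L_2$ function with the Bessel kernel of order $\sigma$. The $L_2$-norms of that kernel over the cubes $k+[-1,1]^d$ are summable, and Young's inequality on $\mathbb Z^d$ applies.

Let $\Band_R$ be the space of real $f\in L_2(\Rd)$ with $\hat f$ supported in $B(0,R)$. Such functions satisfy $\sup|f|\le CR^{d/2}\norm f_{L_2}$ and $\norm f_W\le W(R)\norm f_{L_2}$. We fix an even Schwartz function $\psi\in\Band_1$ with $\hat\psi\ge0$ and $\psi(0)=1$. It is an average of the functions $\cos(x\cdot\xi)$ with $|\xi|\le1$. Hence, with some $C_0=C_0(d)\ge1$,
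\begin{equation}\label{psi}
|\psi(x)|\le\min\{1,C_0/|x|\},\qquad \psi(x)\ge1-|x|^2/2\ge e^{-|x|^2}\quad(|x|\le1).
\end{equation}

\begin{lemma}[cf.\ \cite{NarWar04}]\label{l:band}
There is $C_3=C_3(d)\ge1$ such that, for $R\ge C_3/q$ and $b\in\RR^X$, some $g\in\Band_R$ satisfies $g|_X=b$ and $\norm g_{L_2}\le C_3R^{-d/2}|b|$.
\end{lemma}

\begin{proof}
The matrix $\Psi=(\psi(R(z-z')))_{z,z'\in X}$ has unit diagonal, and its off-diagonal absolute row sums are at most $C(Rq)^{-d-1}\le1/2$. Put $w=\Psi^{-1}b$ and $g=\sum_zw_z\psi(R(\cdot-z))$. Since $\hat\psi^2\le C\hat\psi$, Plancherel's theorem gives $\norm g_{L_2}^2\le CR^{-d}w^T\Psi w\le2CR^{-d}|b|^2$.
\end{proof}

\section{Connecting the Order of a Kernel to Stability and Convergence}\label{s:main}

\subsection{Approximate Reproduction of Band-Limited Functions}

We treat two error norms together by writing
\[
\norm g_{(h)}:=\norm g_{L_2(\Omega)}+h^{d/2}\norm g_\infty .
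\]

\begin{lemma}\label{l:error}
Let $K$ be of type $W$ and let $\sigma>d/2$. There are $c_2\le1\le C_2$, depending only on $\Omega$, $K$, $W$ and $\sigma$, with the following property. If $W$ has order $m\ge\sigma$ at $R$ and $mh\le c_2$, then
\begin{equation}\label{native}
\norm{f-s_{f,X}}_{(h)}\le(C_2hR)^m\,W(R)^{-1}\norm f_W\qquad(f\in\HW).
\end{equation}
In particular, $\norm{f-s_{f,X}}_{(h)}\le(C_2hR)^m\norm f_{L_2}$ for $f\in\Band_R$.
\end{lemma}

\begin{proof}
Since $\norm{f-s_{f,X}}_K\le\norm f_K$, the error is the restriction of some $g\in\HW$ with $\norm g_W\le C\norm f_W$. By \eqref{order},
\[
J:=\big\|(h|\xi|)^m\hat g\big\|_{L_2}\le(hR)^mW(R)^{-1}\norm g_W .
\]
Put $n=\lceil m\rceil\le3m$ and $c_2=c_1/3$. Write $g=g_0+g_1$, where $\hat g_0$ is the part of $\hat g$ in $B(0,1/h)$. As $\sigma\le m\le n$, inequality \eqref{amalgam} yields
\begin{equation}\label{pieces}
h^{d/2}[g_1]_h\le CJ,\qquad h^{d/2}[h^nD^\alpha g_0]_h\le CJ\quad(|\alpha|=n).
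\end{equation}

Let $v^*(x)$ denote the supremum of $|v|$ on $B(x,C_1nh)$. Then $\norm{v^*}_{(h)}\le Cn^{d/2}h^{d/2}[v]_h$. For $x\in\Omega$ take $\lambda$ from Lemma~\ref{l:repro}. Because $g$ vanishes on $X$, we have $g(x)=\lambda(g_0)+\lambda(g_1)$. Subtracting from $g_0$ its Taylor polynomial of degree $n-1$ at $x$, we obtain
\[
|g(x)|\le C_1^n\Big(g_1^*(x)+\sum_{|\alpha|=n}\frac{(C_1n)^n}{\alpha!}(h^nD^\alpha g_0)^*(x)\Big).
\]
Now $\sum_{|\alpha|=n}n^n/\alpha!=(dn)^n/n!\le(de)^n$. With \eqref{pieces} this gives $\norm g_{(h)}\le C^nJ$, and \eqref{native} follows.
\end{proof}

\subsection{Instability of High Order}

By Lemma~\ref{l:error}, functions whose bandwidth is a small multiple of $1/h$ are reproduced with an error that is exponentially small in $m$. We now construct such a function that is exponentially larger at some point of $\Omega$ than it is on $X$.

\begin{proposition}\label{p:lower}
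Let $K$ be of type $W$, where $W$ is any weight, and let $\rho\ge2$. There are $\delta,c>0$ and $m_0\ge d$ with the following property. If $W$ has order $m\ge m_0$ at $R$, and $X$ is $\rho$-uniform with
\[
\delta/2\le h\max\{R,m\}\le\delta ,
\]
then $\Lambda_X\ge e^{cm}$.
\end{proposition}

\begin{proof}
After a translation, $0\in\Omega\subset\{x:x_1\ge0\}$. Take $c_2,C_2$ from Lemma~\ref{l:error} with $\sigma=d$. Step~3 produces a constant $C_4\ge1$ that depends only on $d$. We put
\[
\delta=\min\Big\{c_2,\frac1{C_2^2C_4}\Big\},\qquad b=\frac{\max\{16C_0,\,32\diam\Omega\}}{\delta}.
\]
We then choose $\eta\in(0,1/2]$ small, and finally $m_0\ge8d$ large, in terms of these constants, $\Omega$ and $\rho$. Set
\[
k=\lfloor m/8\rfloor,\quad \theta=hR,\quad L=bkh,\quad\Theta=e^{k\sqrt\eta/4},\quad\langle x\rangle=\max\{1,|x|/L\}.
\]
Then $\theta\le\delta\le1$, $k\ge\max\{d,m/16\}$ and $L\le b\delta$. We may assume $h\le\eta L\le r_0$.

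\emph{Step 1: a polynomial.} The function $t(x)=\frac12(x_1/L+|x|^2/L^2)$ takes values in $[0,1]$ on $\Omega\cap B(0,L)$, and $|t(x)|\le\langle x\rangle^2$ on $\Rd$. Let
\[
p_1(x)=T_k\big(1+2\eta-2t(x)\big),
\]
where $T_k$ is the Chebyshev polynomial. We have $1+\eta\ge\cosh\sqrt\eta$ and $|T_k(w)|\le(2\max\{1,|w|\})^k$. Therefore
\begin{equation}\label{p1}
p_1\ge\tfrac12\Theta^4\ \text{ if }t\le\eta/2,\qquad|p_1|\le1\ \text{ if }\eta\le t\le1,\qquad|p_1(x)|\le\big(8\langle x\rangle^2\big)^k\ \text{ on }\Rd .
\end{equation}

The cap $S=\{x\in\Omega:t(x)\le\eta\}$ lies in a box with one side $2\eta L$ and $d-1$ sides $2\sqrt{2\eta}L$. All sides are at least $h$, so $S$ contains at most $C\eta^{(d+1)/2}(bk)^d$ sites, where $C=C(d,\rho)$. Since $\dim\Pi_l\ge(l+1)^d/d!$, some polynomial $p_2\ne0$ of degree
\[
l\le C\,b\,\eta^{\frac12+\frac1{2d}}\,k
\]
vanishes on $X\cap S$.

By \eqref{cone} there is a cube $Q\subset\Omega\cap B(0,\eta L/2)$ of side $\kappa\eta L/2$. On it $t\le\eta/2$. Normalize $p_2$ so that $\max_Q|p_2|=1=|p_2(y)|$ for some $y\in Q$. By \eqref{growth},
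\[
|p_2(x)|\le\big(17\langle x\rangle/(\kappa\eta)\big)^l .
\]
As $\eta\to0$ we have $\eta^{\frac12+\frac1{2d}}\log(1/\eta)=o(\sqrt\eta)$. So for small $\eta$ we have $l\le k$ and $(17/(\kappa\eta))^l\le\Theta$. Hence
\begin{equation}\label{p2}
|p_2(x)|\le\Theta\langle x\rangle^k,\qquad|p_1(x)p_2(x)|\le\Theta\,(2\langle x\rangle)^{3k}\qquad(x\in\Rd).
\end{equation}

\emph{Step 2: a band-limited function.} Put
\[
\chi(x)=\psi\Big(\frac{Rx}{4k}\Big)^{4k},\qquad f=p_1p_2\chi .
\]
Then $f$ is a Schwartz function in $\Band_R$. Since $|Ry/(4k)|\le\eta b$, estimate \eqref{psi} gives $\chi(y)\ge e^{-4k\eta^2b^2}\ge\Theta^{-1}$ for small $\eta$. With \eqref{p1} we get
\begin{equation}\label{fy}
|f(y)|\ge\tfrac12\Theta^3 .
\end{equation}

We claim that $|f(z)|\le\Theta\langle z\rangle^{-k}$ for all $z\in X$. On $X\cap S$ the function vanishes. For the other sites in $B(0,L)$ the claim follows from \eqref{p1}, \eqref{p2} and $|\chi|\le1$. If $m>R$, then $L\ge bmh/16\ge b\delta/32\ge\diam\Omega$, and there are no further sites. If $m\le R$, then $\theta\ge\delta/2$, and for $|z|>L$
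\[
\Big|\psi\Big(\frac{Rz}{4k}\Big)\Big|\le\frac{4C_0}{b\theta\langle z\rangle}\le\frac1{2\langle z\rangle}.
\]
So the claim again follows from \eqref{p2}. The ball $B(0,2^jL)$ contains at most $C(2^jbk)^d$ sites, and $k\ge d$. Consequently
\begin{equation}\label{fX}
\Big(\sum_{z\in X}f(z)^2\Big)^{1/2}\le C(bk)^{d/2}\,\Theta .
\end{equation}

\emph{Step 3: $f$ is nearly reproduced.} Substitute $x=4kw/R$. Since $b\ge4$ and $\theta\le1$, we have $\langle x\rangle\le\theta^{-1}\max\{1,|w|\}$. By \eqref{psi} and \eqref{p2},
\[
|f(x)|\le e^{k/4}(2/\theta)^{3k}C_0^{4k}\max\{1,|w|\}^{-k}.
\]
Integrating, and using $d\le k\le m/8$, we find
\[
h^{-d/2}\norm f_{L_2}\le C(d)\,e^{k/4}(2/\theta)^{3k}C_0^{4k}(4k/\theta)^{d/2}\le(C_4/\theta)^{4k}\le(C_4/\theta)^{m/2},
\]
where $C_4$ depends only on $d$. Lemma~\ref{l:error} now gives
\[
\norm{f-s_{f,X}}_\infty\le(C_2\theta)^m(C_4/\theta)^{m/2}=(C_2^2C_4\theta)^{m/2}\le1 .
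\]

\emph{Step 4: conclusion.} By \eqref{fy}, \eqref{fX} and the Cauchy--Schwarz inequality,
\[
\tfrac12\Theta^3-1\le|s_{f,X}(y)|\le\Lambda_X\,C(bk)^{d/2}\,\Theta .
\]
If $m_0$ is large, this implies $\Lambda_X\ge\Theta\ge e^{m\sqrt\eta/64}$.
\end{proof}

\subsection{Two-Sided Estimates and the Classification}

\begin{theorem}\label{t:main}
Let $K$ be of type $W$ with $W$ regular, and let $\rho\ge2$. There are $c,C>0$, depending only on $\Omega$, $K$, $W$ and $\rho$, such that every $\rho$-uniform set $X$ with $h\le c$ satisfies
\begin{equation}\label{lower}
\Lambda_X\ge c\exp\big(c\min\{m(c/h),1/h\}\big).
\end{equation}
If in addition $m(C/h)\le c/h$, then
\begin{equation}\label{upper}
\Lambda_X\le\exp\big(C\,m(C/h)\big),
\end{equation}
and for every $\tau>d/2$ and $f\in\Hil^\tau$,
\begin{equation}\label{rate}
\norm{f-s_{f,X}}_{(h)}\le C_\tau\exp\big(C\,m(C/h)\big)\Big(h^\tau+\frac1{W(1/h)}\Big)\norm f_{\Hil^\tau}.
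\end{equation}
Here $C_\tau$ is independent of $f$ and $X$, and it is the only constant that depends on $\tau$.
\end{theorem}

\begin{proof}
Take $\delta$ and $m_0$ from Proposition~\ref{p:lower}, and let $\mu=\min\{m(\delta/h),\delta/h\}$. If $\mu<m_0$, then \eqref{lower} follows from $\Lambda_X\ge1$. Let $\mu\ge m_0$.

If $\mu=m(\delta/h)$, then $W$ has order $\mu$ at $R=\delta/h$. Otherwise $\mu=\delta/h<m(\delta/h)$. In this case $W(r)r^{-\mu}$ increases for $r\ge\delta/h$, and by \eqref{Wlow} it tends to infinity as $r\to0$. It therefore attains its minimum at some $R\le\delta/h$, and $W$ has order $\mu$ at $R$. In both cases $h\max\{R,\mu\}=\delta$, so Proposition~\ref{p:lower} gives \eqref{lower}.

For the upper bounds fix $\sigma\in(d/2,m(\infty))$, and put $R=C_3\rho/h$ and $m=m(R)$. With suitable $c$ and $C$ the hypotheses give $m\ge\sigma$ and $mh\le c_2$. Thus Lemma~\ref{l:error} applies, with the factor $(C_2C_3\rho)^m$.

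Given data $b\in\RR^X$, take $g\in\Band_R$ from Lemma~\ref{l:band}. Then
\[
\norm{s_{g,X}}_\infty\le\norm g_\infty+h^{-d/2}(C_2C_3\rho)^m\norm g_{L_2}\le C(C_2C_3\rho)^m|b| ,
\]
which proves \eqref{upper}.

Now let $\norm f_{\Hil^\tau}=1$. Write $f=f_0+f_1$, where $\hat f_0$ is the part of $\hat f$ in $B(0,R)$. By Plancherel's theorem and \eqref{amalgam},
\[
\norm{f_1}_{L_2}+h^{d/2}[f_1]_h\le C_\tau h^\tau .
\]
A cube of side $h$ contains a bounded number of sites, so the Euclidean norm of $f_1|_X$ is at most $C_\tau h^{\tau-d/2}$. Lemma~\ref{l:band} provides $g\in\Band_R$ that agrees with $f_1$ on $X$ and satisfies $\norm g_{L_2}+h^{d/2}\norm g_\infty\le C_\tau h^\tau$.

The function $F=f_0+g$ agrees with $f$ on $X$. By monotonicity on $(0,1]$ and convexity on $[1,R]$,
\[
\sup_{0<r\le R}W(r)\max\{1,r\}^{-\tau}\le W(1)+W(R)R^{-\tau}.
\]
Hence $\norm F_W\le C_\tau(1+W(R)h^\tau)$. Finally we write
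\[
f-s_{f,X}=(f_1-g)+(F-s_{F,X}).
\]
Applying \eqref{native} to the last term and using $W(R)\ge W(1/h)$ proves \eqref{rate}.
\end{proof}

If $m(\infty)=\infty$, then $1/W(1/h)=O(h^\tau)$ for every $\tau$. Lemma~\ref{l:bump}(i) and \eqref{rate} then show that the loss $E_\tau(X)/h^{\tau-d/2}$ obeys the same bounds \eqref{lower} and \eqref{upper} as $\Lambda_X$, up to factors that depend on $\tau$.

\begin{theorem}\label{t:class}
Let $K$ be of type $W$ with $W$ regular. With all conditions taken as $r\to\infty$:
\begin{enumerate}
\item[(a)] $K$ is stable if and only if $\log W(r)=O(\log r)$.
\item[(b)] $K$ is adaptive if and only if $\log W(r)/\log r\to\infty$ and $\log W(r)/\log^2r\to0$.
\item[(c)] $K$ is convergent if and only if $\log W(r)=O(\log^2r)$.
\item[(d)] If $\log W(r)/\log^2r\to\infty$, then along every quasi-uniform sequence the interpolants of some $C^\infty$ function are unbounded.
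\end{enumerate}
If $W$ is an arbitrary weight, then (d) still holds along some quasi-uniform sequence.
\end{theorem}

\begin{proof}
By \eqref{slope}, the four conditions are equivalent, respectively, to
\[
m(r)=O(1);\qquad m(r)\to\infty\text{ and }m(r)=o(\log r);\qquad m(r)=O(\log r);\qquad\frac{m(r)}{\log r}\to\infty .
\]

Under each of the first three, $m(C/h)\le c/h$ for small $h$. Sufficiency in (a) and (b) is then immediate from \eqref{upper} and \eqref{rate}. In (c) we may assume that $f$ has compact support. If $m$ is unbounded, \eqref{rate} gives $\norm{f-s_{f,X}}_\infty=O(h^{\tau-\alpha})$ for all $\tau$, with $\alpha$ independent of $\tau$. If $m$ is bounded, convergence follows from \eqref{rate}, because $m(\infty)>d/2$ implies $r^{d/2}/W(r)\to0$.

For necessity we use the sets $X_i$ of Section~\ref{s:background}, for which $h\asymp2^{-i}$. By Lemma~\ref{l:bump}, $\log\Lambda_{X_i}$ is $O(1)$, $o(i)$ or $O(i)$ if $K$ is stable, adaptive or convergent, respectively. By \eqref{lower} and monotonicity, $m(r)$ is then $O(1)$, $o(\log r)$ or $O(\log r)$.

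In (b) it remains to exclude bounded $m$. In that case $W$ grows polynomially. Lemma~\ref{l:band} and the minimum norm property give $\|u_z^{X_i}\|_K\le CW(C_3/q)$, so $\tr A^{X_i}=O(2^{\alpha i})$ for some $\alpha$. Apply \eqref{saturation} with a fixed $x_*\in X_0$. We obtain a quasi-uniform sequence $X_i\setminus\{z_i\}$ on which the error for the function $1$ is at least $ch^\alpha$. On $\Omega$ this function agrees with an element of every $\Hil^\tau$, so $K$ is not adaptive.

Part (d) follows from \eqref{lower} and Lemma~\ref{l:bump}(ii).

Finally let $W$ be any weight with $\log W(r)/\log^2r\to\infty$. For each integer $n\ge m_0$ the function $W(r)r^{-n}$ tends to infinity at both ends of $(0,\infty)$. So $W$ has order $n$ at some $R_n$, and
\[
\log W(R_n)\le\log W(1)+n\log R_n .
\]
If $\log R_n\ge\varepsilon n$ for infinitely many $n$, this would contradict the growth of $W$. Hence $\log\max\{R_n,n\}=o(n)$. Choose $2$-uniform sets with $\delta/2\le h\max\{R_n,n\}\le\delta$. They form a quasi-uniform sequence with $\log(1/h)=o(n)$, while $\Lambda_X\ge e^{cn}$ by Proposition~\ref{p:lower}. Apply Lemma~\ref{l:bump}(ii).
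\end{proof}

Next we show that the loss of an adaptive kernel can grow at any prescribed slow rate.

\begin{theorem}\label{t:slow}
Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, with $\omega(h)\to\infty$ as $h\to0$. There is a vector $\mathbf P$ as in \eqref{P}, depending only on $\omega$, such that the reproducing kernel of $\Hp$ has the following property. For every $\Omega$, every $\rho$ and every $\tau>d/2$ there is a constant $C$ with
\[
\norm{f-s_{f,X}}_{L_2(\Omega)}+h^{d/2}\norm{f-s_{f,X}}_\infty\le C\,\omega(h)\,h^\tau\norm f_{\Hil^\tau}
\]
for all $f\in\Hil^\tau$ and all $\rho$-uniform $X$ with sufficiently small $h$.
\end{theorem}

\begin{proof}
Choose $r_1<r_2<\cdots$ with $r_{n-1}\ge e^n$ and $\log\omega(r_{n-1}^{-1/2})\ge n^2$ for $n\ge2$. Put $a_0=1$ and $a_n=(2r_n)^{-n}$. Then $W\ge1$, and $W$ grows faster than every power. For $r\le r_n$,
\[
m(r)=W(r)^{-2}\sum_jj\,a_j^2r^{2j}\le n-1+\sum_{j\ge n}j4^{-j}\le n .
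\]
Let $C$ be the constant of Theorem~\ref{t:main}, and for small $h$ define $n$ by $r_{n-1}<C/h\le r_n$. Then $m(C/h)\le n\le\log(C/h)$, so \eqref{rate} applies. For small $h$ we also have $h\le r_{n-1}^{-1/2}$ and $n\geq C$. Thus $Cm(C/h)\le n^2\le\log\omega(h)$.
\end{proof}

\subsection{Arbitrary Kernels}

One might hope to remove the factor $\omega(h)$ with a kernel that is anisotropic, or adapted to the boundary, or has an irregular spectrum. The last theorem rules this out. Its proof follows the trace of the inverse kernel matrix, a potential familiar from subset selection \cite{AvrBou13}. We differentiate its expectation under random refinement, as in the Margulis--Russo formula of percolation theory \cite{Rus81}.

\begin{theorem}\label{t:none}
Let $K$ be any kernel on $\Omega$. Then the set of $\tau$ for which $K$ is optimal for $\Hil^\tau$ is bounded. Likewise, only finitely many integers $\tau\geq0$ admit an estimate $\norm{f-s_{f,X}}_\infty\le Ch^\tau\norm f_{C^\tau(\Rd)}$ along every quasi-uniform sequence.
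\end{theorem}

\begin{proof}
Call $Z\subset X_{i+1}$ a set \emph{of level $i$} if it omits at most one point of $X_i$. Each level has finitely many sets. By Section~\ref{s:background}, the sets of all large levels, listed level by level, form one quasi-uniform sequence. We use only this sequence.

Suppose that $K$ is optimal for arbitrarily large $\tau$. Using one such $\tau$ and Lemma~\ref{l:bump}(i), we find $\Gamma$ with
\begin{equation}\label{Gamma}
1+\Lambda_Z^2\le\Gamma^2
\end{equation}
for all sets $Z$ of large level. Let $i$ be large and put $\ell=2^{-i-1}$.

\emph{Step 1: a new diagonal entry is controlled by the old ones nearby.} We claim that there are $M,D\geq1$, independent of $i$, such that
\begin{equation}\label{local}
A^{Z\cup\{y\}}_{yy}\le D\sum_{z\in Z\cap B(y,M\ell)}A^Z_{zz}
\end{equation}
whenever $X_i\subset Z\subset X_{i+1}$ and $y\in X_{i+1}\setminus Z$.

Let $Z'$, $a$ and $v$ be as in Lemma~\ref{l:matrix}(i). Then $|v|\le\Gamma$. For $z\in Z$ the set $Z'\setminus\{z\}$ is also of level $i$. The same lemma, applied to row $z$, therefore gives $|A^{Z'}_{zy}|\le\Gamma A^{Z'}_{zz}$. By \eqref{update} this reads
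\[
a|v_z|\le\Gamma\big(A^Z_{zz}+a\,v_z^2\big).
\]
Suppose that \eqref{local} fails. Then each $z\in Z\cap B(y,M\ell)$ has $A^Z_{zz}<a/D$, so $|v_z|\le\Gamma/D+\Gamma v_z^2$. Hence
\[
\text{either}\quad|v_z|\le2\Gamma/D\quad\text{or}\quad|v_z|>1/(2\Gamma).
\]
Let $S$ be the set of $z\in Z\cap B(y,M\ell)$ of the second kind. Since $|v|\le\Gamma$, it has at most $k:=\lceil4\Gamma^4\rceil$ elements. Define
\[
\phi(x)=\beta(x)\prod_{z\in S}\Big|x-\frac{z-y}{M\ell}\Big|^2,\qquad f(x)=\phi\Big(\frac{x-y}{M\ell}\Big).
\]
Then $f$ vanishes on $S$ and outside $B(y,M\ell)$. Moreover $|f|\le4^k$, and $f(y)\ge M^{-2k}$ because $|z-y|\ge\ell$. A ball of radius $M\ell$ contains at most $(2M+1)^d$ points of $X_{i+1}$. Thus
\begin{equation}\label{below}
f(y)-s_{f,Z}(y)=f(y)+\sum_{z\in Z}v_zf(z)\ge M^{-2k}-(2M+1)^d\,4^k\,\frac{2\Gamma}D .
\end{equation}

Now fix $\tau>2k+d/2$ for which $K$ is optimal. The norm $\norm\phi_{\Hil^\tau}$ is bounded in terms of $d$, $k$ and $\tau$. If $M\ell\le1$, then $\norm f_{\Hil^\tau}\le(M\ell)^{d/2-\tau}\norm\phi_{\Hil^\tau}$. As $Z$ has fill distance at most $2\ell$, we get
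\begin{equation}\label{above}
|f(y)-s_{f,Z}(y)|\le CM^{d/2-\tau},
\end{equation}
with $C$ independent of $M$, $D$ and $i$. We choose first $M$ and then $D$ so large that \eqref{below} contradicts \eqref{above}. This proves \eqref{local} for all large $i$.

\emph{Step 2: the trace grows at most geometrically.} Let $Y=X_{i+1}\setminus X_i$. For $0\le t\le1$ form a random set $Z_t$ by adding each point of $Y$ to $X_i$ independently with probability $t$. Put
\[
F(t)=\Ex\tr A^{Z_t},\qquad\Delta_y=\tr A^{Z_t\cup\{y\}}-\tr A^{Z_t\setminus\{y\}}\quad(y\in Y).
\]
The expectation is affine in the inclusion probability of each single point, so $F'(t)=\sum_{y\in Y}\Ex\Delta_y$. By \eqref{update} and \eqref{Gamma},
\[
0\le\Delta_y\le\Gamma^2A^{Z_t\cup\{y\}}_{yy}.
\]
The variable $\Delta_y$ is independent of the event $y\in Z_t$. This allows us to estimate $F'$ in two ways. Summing over the points that are present,
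\[
t\,F'(t)=\Ex\sum_{y\in Y\cap Z_t}\Delta_y\le\Gamma^2\,\Ex\sum_{y\in Z_t}A^{Z_t}_{yy}=\Gamma^2F(t).
\]
Summing over the points that are absent, and using \eqref{local},
\[
(1-t)F'(t)=\Ex\sum_{y\in Y\setminus Z_t}\Delta_y\le\Gamma^2D(2M+1)^dF(t).
\]
Adding the two inequalities gives $F'\le C_5F$, with $C_5$ independent of $i$. Hence
\[
\tr A^{X_{i+1}}=F(1)\le e^{C_5}F(0)=e^{C_5}\tr A^{X_i},
\]
and so $\tr A^{X_i}=O(2^{\alpha i})$ for some $\alpha$.

\emph{Step 3: saturation.} Fix $x_*\in X_0$. By \eqref{saturation}, for each large $i$ there is a set $X_i\setminus\{z_i\}$ of level $i$ on which the error for the function $1$ is at least $c\,2^{-\alpha i}$. This contradicts optimality for any $\tau>\alpha+d/2$, and the first statement is proved.

For the second statement, apply the assumed estimate to the functions $\sum_z\pm\beta((\cdot-z)/q)$, whose $C^\tau$-norm is $O(q^{-\tau})$. This bounds the Lebesgue constants and gives \eqref{Gamma}. Estimate \eqref{above} holds even with $M^{-\tau}$ on the right. The rest of the proof is unchanged.
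\end{proof}

\section{Examples of Adaptive and Divergent Kernels}\label{s:examples}

\subsection{Kernels Generated by Differential Operators}

\begin{example}[Sobolev Splines]
The Mat\'ern kernel of order $\mu>d/2$ is of type $W(r)=(1+r^2)^{\mu/2}$. So is every other reproducing kernel of the same Sobolev space, such as a Wendland function of that order. Here $m\le\mu$. Theorem~\ref{t:main} recovers the stability and the optimal rates for $d/2<\tau\le\mu$ known from \cite{DeMSch10,NWW06}.
\end{example}

\begin{example}[Countably Many Operators]
For the reproducing kernel of $\Hp$, with $\mathbf P$ as in \eqref{P}, Theorem~\ref{t:class} can be read off the coefficients:
\begin{align*}
\text{stable}&\iff a_n=0\text{ for all large }n,\\
\text{adaptive}&\iff a_n>0\text{ for infinitely many }n\text{, and }a_n^{1/n^2}\to0,\\
\text{convergent}&\iff\limsup_{n\to\infty}a_n^{1/n^2}<1 .
\end{align*}
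Indeed, if $W(r)\le Ce^{\varepsilon\log^2r}$ for $r\ge1$, then $a_n\le\inf_{r\ge1}W(r)r^{-n}\le Ce^{-n^2/(4\varepsilon)}$. Conversely, this bound on $a_n$ gives $a_n(2r)^n\le Ce^{\varepsilon\log^2(2r)}$, and hence $W(r)\le2Ce^{\varepsilon\log^2(2r)}$.

For instance, $a_n=2^{-n^3}$ gives an adaptive kernel. The Gaussian has $a_n=(n!\,4^n\sigma^{2n})^{-1/2}$ by \cite{Ye11}, so $a_n^{1/n^2}\to1$ and it is not convergent.
\end{example}

\subsection{Kernels Given by Explicit Formulas}

\begin{example}[Averages of Gaussians]\label{ex:mix}
Let $V$ be convex with $e^{-V}\in L_1(\RR)$, and let
\[
\Phi(x)=\int_\RR e^{-V(t)}\exp\big(-e^{2t}|x|^2\big)\,dt .
\]
For $|\xi|=e^u$ its Fourier transform is
\[
\hat\Phi(\xi)=2^{-d/2}\int_\RR\exp\big(-V(t)-td-\tfrac14e^{2(u-t)}\big)\,dt .
\]
The integrand is log-concave in $(t,u)$, and marginals of log-concave functions are log-concave \cite{Pre73}. So $W=\hat\Phi^{-1/2}$ is a regular weight.

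Take $V(t)=|t|^p$ with $p>1$. We bound the integral below by its part over $[u,u+1]$, and above by splitting it at $t=u/2$. This gives $\log W(r)\asymp\log^pr$. By \eqref{slope} and Theorem~\ref{t:main}, along every quasi-uniform sequence and for every $\tau>d/2$,
\[
\log\Lambda_X\asymp\log\frac{E_\tau(X)}{h^{\tau-d/2}}\asymp\log^{p-1}(1/h).
\]
The kernel is adaptive for $1<p<2$. For $p=2$, where the shape parameter $e^t$ is log-normally distributed, it is convergent but not adaptive. For $p>2$ it is not convergent.
\end{example}

\begin{example}[Gevrey Kernels, Inverse Multiquadrics and Gaussians]
The Gevrey kernel $\hat\Phi(\xi)=\exp(-|\xi|^\nu)$ with $0<\nu<1$ has $m(r)=\nu r^\nu/2$. Hence $\log\Lambda_X\asymp h^{-\nu}$ along every quasi-uniform sequence.

The inverse multiquadric $(1+|x|^2)^{-\nu}$ with $\nu>0$ is, up to a factor, the case $V(t)=e^{2t}-2\nu t$ of Example~\ref{ex:mix}. Its Fourier transform is a power times a modified Bessel function \cite{Wen05}, so $\log W(r)\sim r/2$, and convexity gives $m(r)\ge cr$ for large $r$. The Gaussian has $m(r)=cr^2$. For both kernels $\Lambda_X\ge ce^{c/h}$.

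In all three cases, on every $\Omega$ and along every quasi-uniform sequence, the interpolants of some $C^\infty$ function are unbounded.
\end{example}

\section{Extensions and Future Works}\label{s:closing}

Theorems~\ref{t:slow} and~\ref{t:none} settle how close a single kernel can come to the optimal uniform rate in all Sobolev spaces: any unbounded loss is attainable, and a bounded loss is not. We have proved the second statement only for the uniform norm, and it would be interesting to know whether it also holds for the $L_2$ error.

The log-normal threshold has been established for kernels of type $W$. We do not know whether every continuous convergent kernel must have Mercer eigenvalues of size at least $\exp(-C\log^2n)$.

All sites in this paper are quasi-uniform. The function in Proposition~\ref{p:lower} is large in a boundary layer of width $O(mh)$, which suggests studying sites that are refined in such a layer.

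Finally, our estimates are asymptotic and assume exact arithmetic, and the constants have not been optimized. The matrices $K_X$ of an adaptive kernel are ill-conditioned even though $\Lambda_X$ grows slowly. Computing with these kernels will therefore call for a better basis than the translates of $\Phi$.

\end{document}
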